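# The memory needed for tree reconstruction between the clustering and rigidity thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the bicoloring of random $k$-uniform hypergraphs with density of constraints $\alpha=\frac{2^{k-1}}{k}(\ln k+\ln\ln k+\gamma)$. On the associated Poisson hypertree, naive reconstruction passes three symbols and works for $\gamma>1$. Belief Propagation passes real numbers, and Budzynski and Semerjian predicted that it works down to a constant $\gamma_{\rm d}$, numerically $0.871$. We ask how many symbols are needed in between, allowing any recursive scheme with randomized rules that may depend on the generation. We prove that for fixed $\gamma\in(\gamma_{\rm d},1)$ and $k\to\infty$ the smallest alphabet has a size of order $\ln\ln k$. The threshold for $S\ge3$ symbols tends to the rigidity one if and only if $S=o(\ln\ln k)$, and to the clustering one if and only if $S/\ln\ln k\to\infty$. The prefactor of $\ln\ln k$ is of order $1-\gamma$ near $\gamma=1$. For schemes that respect the spin-flip symmetry it diverges at $\gamma_{\rm d}$ as $[6(1-m)]^{-1/2}$, where $m$ is the mass of the reweighted measure of Budzynski and Semerjian.

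## I. Introduction

A proper bicoloring of a $k$-uniform hypergraph gives a spin $\pm1$ to each vertex so that no hyperedge is monochromatic. On a random hypergraph with $\alpha$ hyperedges per vertex this is a basic example of a random constraint satisfaction problem, whose solution set is expected to go through several transitions as $\alpha$ grows [2]. Two of them can be formulated on the random hypertree that describes the neighborhood of a vertex [3]. A bicoloring is broadcast from the root, and the spins of a distant generation are observed. Above the *clustering* (or reconstruction) threshold the observation retains some information on the root. Above the *rigidity* threshold it determines the root with positive probability.

For large $k$ the relevant scale is
$$\alpha=\frac{2^{k-1}}{k}(\ln k+\ln\ln k+\gamma),\tag{1}$$
with rigidity at $\gamma_{\rm r}=1$. The leading order of the reconstruction threshold was obtained in [5]. For graph coloring, which has an analogous scale, Sly [4] placed the constant in $[1-\ln2,1]$, and Sly and Zhang [6] showed that it is smaller than 1.

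Budzynski and Semerjian [1] reduced both models, non-rigorously, to a recursion on reweighted measures $\mu_n$, recalled in (12) below. They identified the threshold with
$$\gamma_{\rm d}=\inf\{\gamma:\ \text{the masses } m_n \text{ of } \mu_n \text{ stay bounded}\},$$
which we take as a definition, and estimated $\gamma_{\rm d}\approx0.871$. They also argued, assuming a form for the tails, that $m(\gamma)=\lim m_n$ is at most 1 and reaches 1 at $\gamma_{\rm d}$. Wang, Yin, Yu and Zhang [7] recently proved that the critical value of such a recursion gives the reconstruction threshold of random $k$-SAT to this order.

The two thresholds belong to procedures of very different costs. Naive reconstruction passes the three symbols $+$, $-$ and "unknown", whereas Belief Propagation (BP) passes real numbers. It was found in [1] that for $\gamma_{\rm d}<\gamma<1$ the information is carried by soft fields that become hard as $k\to\infty$. One could therefore hope that a few additional symbols, standing for "almost certain", suffice to enter this interval. How many are really needed?

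Reconstruction with limited memory has been studied for the Ising model on a fixed regular tree. Jain, Koehler, Liu and Mossel [10], after a one-bit result of Mossel [9], proved a conjecture of [8]: an alphabet of size $S$ misses the Kesten–Stigum threshold, by an amount between two negative powers of $S$. We use their notion of scheme. Their argument relies on the nearly Gaussian messages of a continuous transition, which are absent here, and we know of no earlier bound on the memory needed below rigidity.

Let $S_k(\gamma)$ be the smallest alphabet size with which a spin-flip symmetric scheme reconstructs the root, as defined in Sec. II A. Let $\kappa_-(\gamma)$ and $\kappa_+(\gamma)$ be the lower and upper limits of $S_k(\gamma)/\ln\ln k$ as $k\to\infty$ at fixed $\gamma$.

**Theorem.**

- **(a)** One has $\gamma_{\rm d}<1$. For fixed $\gamma$ and large $k$, no method reconstructs the root if $\gamma<\gamma_{\rm d}$, while $S_k(\gamma)=3$ if $\gamma>1$.
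- **(b)** If $\gamma_{\rm d}<\gamma<1$, then $0<\kappa_-(\gamma)\le\kappa_+(\gamma)<\infty$.
- **(c)** As $\gamma\uparrow1$, both $\kappa_\pm(\gamma)$ lie between two positive constant multiples of $1-\gamma$.
- **(d)** As $\gamma\downarrow\gamma_{\rm d}$, one has $m(\gamma)\to1$ and $\kappa_\pm(\gamma)\sim[6(1-m(\gamma))]^{-1/2}$.

Without the symmetry requirement, the smallest size lies between $(S_k(\gamma)+1)/2$ and $S_k(\gamma)$.

A scheme can discard hyperedges at random, so success is monotone in $\gamma$ and each alphabet size $S=S(k)\ge3$ has a threshold. By the Theorem, with or without symmetry, this threshold tends to $\gamma_{\rm r}$ if and only if $S=o(\ln\ln k)$, and to $\gamma_{\rm d}$ if and only if $S/\ln\ln k\to\infty$. The whole interval is thus crossed when messages have $\log_2\ln\ln k+O(1)$ bits. Parts (a) and (b) also confirm the prediction of [1] for bicoloring. That by-product is the counterpart of the threshold theorem of [7]; the new content is the bounds on memory.

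The mechanism is the following. Below rigidity a scheme has to handle fields of all magnitudes up to $\ln\ln k$. In any long range of fields that contains no symbol, errors are amplified at each generation. The symbols must therefore have a positive density over the whole range.

Several tools are borrowed. The square-root reweighting comes from [1,5], and the comparison of channels from Blackwell [11] and coding theory [12]. Degrading the posterior to a fixed law is the strategy of [6]. A comparison of finite $k$ with the limiting recursion also appears in [7].

Section II treats finite $k$. Section III takes the large $k$ limit and isolates the amplification of errors. Section IV derives the bounds on the alphabet, and Sec. V lists open questions. Asymmetric schemes are handled in the Appendix.

## II. Reconstruction with a finite alphabet for finite $k$

### A. Recursive schemes

Write $d=k-1$. The root has a uniform spin. Each vertex has a Poisson number of descendant hyperedges, of mean $\alpha k$, each with $d$ new vertices. Below a spin $\sigma$, the spins in each hyperedge are independently drawn uniformly among the $2^d-1$ patterns other than $(\sigma,\dots,\sigma)$. We set
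$$\Gamma=\frac{\alpha k}{2^d-1},\qquad N=d\,\Gamma,\qquad \ell=\ln\Gamma,\qquad e^{-\gamma_k}=Ne^{-\Gamma}.\tag{2}$$
On the scale (1), $\gamma_k\to\gamma$ and $\ell=\ln\ln k+o(1)$.

In a *scheme* of depth $n$, each vertex of generation $n$ emits a symbol that is a random function of its spin. Each earlier vertex emits a random function of the collection of $d$-tuples of symbols that it receives from its hyperedges. The rule is common to a generation, but may depend on that generation and on $n,k,\alpha$. Vertices use independent randomness, and each generation has an alphabet of at most $S$ symbols.

The scheme is *symmetric* if the alphabets carry involutions such that flipping all inputs flips the output in law. Its *advantage* is the total variation distance between the laws of the root's symbol given the two values of its spin. We say that *$S$ symbols suffice* if the best advantage of symmetric schemes does not tend to 0 as $n\to\infty$. The value $S=\infty$ allows countable alphabets and includes BP.

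A *channel* is a pair $W=(W_+,W_-)$ of laws on a countable alphabet. It is symmetric if an involution exchanges them. Let $\Phi(W)$ be the channel from the spin of a vertex to the tuples it receives when its children use $W$. These tuples form a Poisson process of intensity
$$\Lambda_\sigma=\Gamma\left[(W_++W_-)^{\otimes d}-W_\sigma^{\otimes d}\right].\tag{3}$$

A *degradation* of a channel is obtained by applying a random map to its output, and $\Phi$ preserves this relation. A scheme is the same as a *chain* $W_0,\dots,W_n$ in which $W_{j+1}$ is a degradation of $\Phi(W_j)$. Between symmetric channels the random map can be averaged with its flipped version, so symmetric schemes correspond to chains of symmetric channels. All channels are symmetric from Sec. II C on, except in the Appendix.

### B. Channels and their profiles

Let $E(\theta)=e^{-|\theta|}$, and let $t(y)=\frac12\ln(W_+(y)/W_-(y))$ be the field of the symbol $y$. Define
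$$f_W(\theta)=N\sum_y\min\left(e^{-\theta}W_+(y),e^{\theta}W_-(y)\right)=(E*\mu_W)(\theta),\qquad \mu_W=N\sum_y\sqrt{W_+(y)W_-(y)}\,\delta_{t(y)}.\tag{4}$$
The advantage of $W$ is $1-f_W(0)/N$. Blackwell's theorem [11] states that $W'$ is a degradation of $W$ if and only if its Bayes error is at least that of $W$ for every prior. In our notation this condition is $f_{W'}\ge f_W$.

Call *line* a function $ue^{-\theta}+ve^{\theta}$ with $u,v\ge0$, and *profile* an infimum of lines. Equivalently, $h$ is a profile if
$$\Psi_h(s)=\sqrt s\,h(\tfrac12\ln s)$$
is nonnegative and concave on $(0,\infty)$, and hence nondecreasing. We use the following elementary facts.

- Profiles are stable under sums, minima and convolution with positive measures. They have a tangent line above them at each point.
- The logarithm of a nonzero profile is 1-Lipschitz.
- An integrable profile equals $E*\rho$, where $\rho=(h-h'')/2$ is a positive measure of mass $|\rho|=\frac12\int h$. We call the points of its support the *knots* of $h$.
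- The functions $f_W$ of channels with at most $S$ symbols are exactly the minima of $NE$ and of at most $S-1$ lines.

For the last fact, one direction follows by ordering the symbols by their field. Conversely, list the active lines $N(u_ie^{-\theta}+v_ie^\theta)$ by increasing $u_i$, starting from $(u,v)=(0,1)$ and ending with $(1,0)$. Then set $W_+(i)=u_i-u_{i-1}$ and $W_-(i)=v_{i-1}-v_i$. An even profile gives a symmetric channel.

### C. One step of the recursion

A *generator* is a finite even signed measure $A$ on $\mathbb R$ that is nonnegative away from 0. Its convolution exponential $\exp A$ is a positive measure. Since $\exp B-\exp A=\int_0^1\exp((1-s)A+sB)*(B-A)\,{\rm d}s$, generators satisfy
$$E*A\le E*B\quad\Longrightarrow\quad E*\exp A\le E*\exp B.\tag{5}$$

For a tuple $\omega$ let $u(\omega)=\frac12\ln(\Lambda_+(\omega)/\Lambda_-(\omega))$. Multiplying the square roots of the two Poisson laws gives
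$$\mu_{\Phi(W)}=e^{-\gamma_k}\exp A_W,\qquad A_W=\sum_\omega\sqrt{\Lambda_+(\omega)\Lambda_-(\omega)}\,\delta_{u(\omega)}-(2^d-2)\Gamma\,\delta_0.\tag{6}$$

Put $g_W=E*A_W$. For $\theta\ge0$ and $s=e^{2\theta}-1$ we have $e^\theta g_W(\theta)=\Gamma-\sum_\omega(\Lambda_+-(1+s)\Lambda_-)_+$. Only tuples charged by $W_-^{\otimes d}$ contribute to this sum. Let $Z_1,\dots,Z_d$ be independent copies of $W_+(y)/W_-(y)$, with $y$ drawn from $W_-$. Then (3) gives
$$e^\theta g_W(\theta)=G_W(s):=\Gamma\,\mathbb E\min\Big(1,\ \prod_iZ_i+s\Big[\prod_i(1+Z_i)-1\Big]\Big).\tag{7}$$
The function $G_W$ is concave and nondecreasing, with values in $[0,\Gamma]$. By symmetry, $\Psi_W(s):=\Psi_{f_W}(s)=N\,\mathbb E\min(1,sZ_1)$.

For large $k$, $G_W$ will be close to $\Psi_W$. This suggests introducing, on even functions, the linear and order-preserving operator
$$Kh(\theta)=e^{-|\theta|}\Psi_h(e^{2|\theta|}-1)=\sqrt{1-e^{-2|\theta|}}\;h\big(\tfrac12\ln(e^{2|\theta|}-1)\big).\tag{8}$$
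For a profile, concavity gives
$$(1-e^{-2|\theta|})\,h\le Kh\le h.\tag{9}$$

**Lemma 1.** *Let $h$ be an even profile.*

*(i) One has $G_W\ge\Gamma(1-e^{-\Psi_W/\Gamma})$. In particular, $h\le\min(f_W,\varepsilon\Gamma E)$ implies $g_W\ge(1-\varepsilon)Kh$.*

*(ii) If $k$ is large, $L\ge\ell$ and $f_W\le h\le2$ on $[-L,L]$, then $g_W\le Kh+3\Gamma^{-1/2}$ on $[-L,L]$.*

*Proof.* The minimum in (7) is at least $1-\prod_i(1-\min(1,sZ_i))$, which gives (i).

The same minimum is at most $\prod_i\sqrt{Z_i}+s[\prod_i(1+\min(Z_i,1/s))-1]$. By Cauchy–Schwarz, $\mathbb E\sqrt{Z_1}\le\sqrt{2f_W(0)/N}\le2/\sqrt N$. For $1/\Gamma\le s\le e^{2L}$ we have $\Psi_W(s)\le\Psi_h(s)\le2\sqrt s$, so $y=\Psi_W(s)/(\Gamma s)\le1$. Using $e^y-1\le y+y^2$,
$$G_W(s)\le\Gamma(2/\sqrt N)^d+\Gamma s(e^y-1)\le\Psi_h(s)+5/\Gamma.$$
For $s<1/\Gamma$, monotonicity gives $G_W(s)\le G_W(1/\Gamma)\le3\Gamma^{-1/2}$. ∎

We shall also need the generators $\Delta_a=\delta_a+\delta_{-a}-2e^{-a}\delta_0$ for $a>0$. They satisfy
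$$E*\Delta_a(\theta)=e^{-|\theta|-a}\min(e^{2|\theta|}-1,\ e^{2a}-1).\tag{10}$$

### D. A bound obeyed by every successful scheme

**Lemma 2.** *Fix $\gamma$. There is a constant $Y$ such that, for large $k$, if $S\le\infty$ symbols suffice then there are arbitrarily long chains with $S$ symbols whose channels all satisfy $g_W(\theta)\le Y$ for $|\theta|\ge1$.*

*Proof.* Let $a\ge1$ and $b=g_W(a)$. The concavity of $G_W$ and (10) give $g_W\ge b\,E*\Delta_a$. The atom of $\exp(b\Delta_a)$ at 0 has weight at least $e^{-2b/e}\sum_jb^{2j}/j!^2$, which is at least a constant times $e^b$. By (5) and (6), for some $c=c(\gamma)>0$,
$$f_{\Phi(W)}(0)\ge c\,\exp\Big(\sup_{\theta\ge1}g_W(\theta)\Big).\tag{11}$$

Lemma 1(i) gives $g_W(1)\ge\frac15\min(f_W(0),\Gamma)$. Choose $Y_0\ge2$ such that $ce^{y/5}\ge y^2$ for $y\ge Y_0$. If $f_W(0)\ge Y_0$, then $f_{\Phi(W)}(0)\ge\min(f_W(0),\Gamma)^2$. Iterating $\Phi$ therefore leads to $f(0)\ge\Gamma^2$.

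From that point all information is lost, as we now show. Let $C_W=\sum_y\frac{(W_+-W_-)^2}{2(W_++W_-)}$. The advantage lies between $C_W$ and $\sqrt{C_W}$, and $\sum_y\sqrt{W_+W_-}\le\sqrt{1-C_W}$. Apply the last inequality to $\Phi(W)$, and use $\Lambda_++\Lambda_-\ge\Gamma(W_++W_-)^{\otimes d}$:
$$C_{\Phi(W)}\le\sum_\omega\big(\sqrt{\Lambda_+}-\sqrt{\Lambda_-}\big)^2\le\sum_\omega\frac{(\Lambda_+-\Lambda_-)^2}{\Lambda_++\Lambda_-}\le2\Gamma\left[\Big(\frac{1+C_W}2\Big)^d-\Big(\frac{1-C_W}2\Big)^d\right].$$
If $f_W(0)\ge\Gamma^2$, then $1-C_W\ge\Gamma/d$, so $C_{\Phi(W)}\le2\Gamma e^{-\Gamma/2}\le\frac12$. If $C_W\le\frac12$, then $C_{\Phi(W)}\le2\Gamma d(3/4)^{d-1}C_W\le C_W/2$.

Thus the advantage of $\Phi^r(W)$ tends to 0 as $r\to\infty$, uniformly over the channels with $f_W(0)\ge Y_0$. A chain whose final advantage exceeds a fixed positive number must have $f_{W_j}(0)<Y_0$ at all but its last $r$ steps, with $r$ independent of its length. Since $f_{\Phi(W_j)}\le f_{W_{j+1}}$, (11) gives the claim. ∎

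## III. The large $k$ limit for a finite distance $n$

### A. The reweighted measures

With $a(t)=\frac12\ln(1+e^{2t})$, the recursion of [1, Sec. IV C] reads
$$\mu_0=0,\qquad\mu_{n+1}=e^{-\gamma}\exp A_n,\qquad A_n=A[\mu_n]:=\int\mu_n({\rm d}t)\,e^{a(t)-t}\Delta_{a(t)}.\tag{12}$$
By induction, $\mu_n$ and $|A_n|$ integrate $e^{|t|}$. We write
$$f_n=E*\mu_n,\qquad m_n=|\mu_n|,\qquad x_n=\int e^t\,\mu_n({\rm d}t),\qquad X_n(\theta)=e^\theta f_n(\theta).$$
The function $X_n$ is nondecreasing with limit $x_n$, and $m_n\le x_n$. One finds $x_{n+1}=e^{x_n-\gamma}$. Hence $x_n\le1$ for $\gamma\ge1$, while $x_n\to\infty$ for $\gamma<1$.

Equation (10) shows that $E*A[\rho]=K(E*\rho)$. By (5), $f_n$ is nondecreasing in $n$ and nonincreasing in $\gamma$. In particular $f_n\ge f_1=e^{-\gamma}E$ for $n\ge1$. The change of variable $\theta=a(t)$ gives, for even $h$ and $p=(1+e^{-2t})^{-1}$,
$$m_{n+1}=\exp\Big(-\gamma+\tfrac12\int Kf_n\Big),\qquad\int Kh=\int\big[p^{3/2}+(1-p)^{3/2}\big]h(t)\,{\rm d}t.\tag{13}$$
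The weight in brackets is strictly smaller than 1.

The exponential is continuous for the norm $\int e^{|t|}|A|({\rm d}t)$, and $|E*A|$ is at most this norm times $E$. Since $f_{n+1}\ge e^{-\gamma}E$,
$$\frac{e^{-\gamma}E*\exp\big((1-\eta)A_n-\eta\delta_0\big)}{f_{n+1}}\to1\quad\text{uniformly on }\mathbb R\text{ as }\eta\to0.\tag{14}$$

**Lemma 3.** *Fix $\gamma$, $n$ and $\varepsilon>0$. For large $k$, every chain satisfies $f_{W_j}\ge(1-\varepsilon)f_n$ and $g_{W_j}\ge(1-\varepsilon)Kf_n$ for all $j\ge n$.*

*Proof.* We use induction on $n$, for all $\varepsilon$ at once. The case $n=0$ is trivial. Since $f_n\le x_nE$, the first bound implies the second by Lemma 1(i). The second bound at rank $n$ implies the first at rank $n+1$ by (5), (6) and (14). ∎

### B. The amplification of errors below rigidity

For $\gamma<1$, the tail of a profile is convolved with $\mu_n$ at each generation. The reason is the classical one for tails of compound Poisson laws: a large field can be produced by one large summand together with ordinary ones.

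**Lemma 4.** *Let $\gamma<1$, $n\ge1$ and $0<\lambda<1$. There are $n'\ge n$ and $\varepsilon\in(0,\frac12)$ with the following property. If $A$ is a generator, $h\le\varepsilon\cosh$ is an integrable even profile, and $E*A\ge(1-\varepsilon)\max(Kf_{n'},Kh)$, then*
$$e^{-\gamma}E*\exp A\ge\lambda\,\mu_n*h.$$

*Proof.* By (14), choose $\eta\in(0,\frac12)$ such that $B=(1-\eta)A_{n-1}-\eta\delta_0$ satisfies $(1-\eta)^3e^{-\gamma}E*\exp B\ge\lambda f_n$. Choose $n'\ge n$ with $\eta x_{n'}>x_{n-1}$. There is then $R$ with $e^{-2R}\le\eta$ and $Kf_{n-1}\le\eta Kf_{n'}$ for $|\theta|\ge R$. Set $\varepsilon=\eta e^{-2R}$ and $g=E*A$.

For $|\theta|\le R$ we have $g-E*B\ge\eta E\ge\varepsilon\cosh\ge h$. For $|\theta|\ge R$ we have $E*B\le\eta g$, and $g\ge(1-\eta)^2h$ by (9). So $g\ge E*B+(1-\eta)^3h$ everywhere.

Write $h=E*\rho$. Apply (5), and keep only the term of first order in $\rho$ in $\exp(B+(1-\eta)^3\rho)$. This gives $e^{-\gamma}E*\exp A\ge\lambda f_n*\rho=\lambda\mu_n*h$. ∎

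The next statement contains all that we need to know about an arbitrary successful scheme.

**Proposition 5.** *Let $\gamma<1$, $n\ge1$ and $0<\lambda<1$. There is $R$ such that the following holds for large $k$, with $I=[R,\ell-R]$. If $S\le\infty$ symbols suffice, there are positive integrable profiles $h_0,h_1$, each with at most $S/2$ knots inside $I$, such that*
$$h_1\ge\lambda\,\mu_n*h_0\ \text{ on }I,\qquad\int_I\ln\frac{h_1}{h_0}\le1.\tag{15}$$

*Proof.* Take $n'$ and $\varepsilon$ from Lemma 4 applied with $\sqrt\lambda$, and take a chain from Lemma 2. For $j\ge n'$ put
$$h_j=\min(f_{W_j},\ \varepsilon\cosh,\ \varepsilon\Gamma E).$$
Lemmas 1(i) and 3 give $g_{W_j}\ge(1-\varepsilon)\max(Kf_{n'},Kh_j)$. Hence $f_{W_{j+1}}\ge\lambda\mu_n*h_j$ for large $k$.

Lemma 2 and (9) also give $h_j\le3Y$ for $|\theta|\ge1$. Choose $R\ge1$ with $\varepsilon e^R>6Y$. The last two terms in the definition of $h_j$ then exceed $3Y$ on $I$, so $h_j=f_{W_j}$ on $I$. Its knots there are positive fields of symbols of $W_j$, and there are at most $S/2$ of them.

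Finally $\frac12f_1\le h_j\le3Y$ on $I$, so $\int_I\ln h_j$ stays in a range independent of $j$. In a long enough chain it increases by at most 1 at some step. ∎

We shall combine (15) with Jensen's inequality and the following remark. If $u$ is 1-Lipschitz and $\nu$ is an even probability measure, then for every bounded interval $I$,
$$\Big|\int_I(\nu*u-u)\Big|\le\int s^2\,\nu({\rm d}s).\tag{16}$$
Indeed, the second differences of step $s$ of a primitive of $u$ are at most $s^2$ in absolute value.

### C. Outside the intermediate interval

If $\gamma<\gamma_{\rm d}$, then $m_n>1$ for some $n$, which forces $\gamma<1$. Choose $\lambda$ with $\lambda m_n>1$. If reconstruction were possible, (15) and (16) with $\nu=\mu_n/m_n$ would give $1\ge|I|\ln(\lambda m_n)-O(1)$. This is false for large $k$.

If $\gamma>1$, three symbols suffice by the standard analysis of naive reconstruction. The probability $1-w_j$ of the symbol "unknown" obeys $1-w_{j+1}=e^{-\Gamma w_j^d}$. When $\gamma_k\ge1$, this recursion preserves the bound $1-w_j\le1/N$.

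Two symbols do not suffice. A symmetric channel on two symbols has $f_W=\min(NE,f_W(0)\cosh)$, and Lemma 3 bounds $f_{W_j}(0)$ away from 0 for $j\ge1$. Lemma 1(i) then shows that $g_{W_j}(\ell/2)$ is of order at least $\sqrt\Gamma$, contradicting Lemma 2.

## IV. The limit of large distance $n$

### A. The mass of the fixed point

Suppose that $m_n$ is bounded, with limit $m$. Then $f_n$ increases to an integrable profile $f=E*\mu$, with $|\mu|=m$ and $f\le m$. The convergence holds in $L^1$, hence uniformly, and Fourier transformation shows that $\mu_n\to\mu$ weakly. We write $X=e^\theta f$, which is unbounded when $\gamma<1$.

Let $\gamma\le\gamma_0<1$. Apply Lemma 4 at $\gamma_0$ to the generator $A_j$ and the profile $\min(f_j,\varepsilon\cosh)$, both taken at $\gamma$, and let $j\to\infty$. For any compactly supported positive even measure $\xi\le\lambda\mu_n^{(\gamma_0)}$ we obtain
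$$f\ge\xi*f\quad\text{on a half-line }[R',\infty).\tag{17}$$
Here $R'$ depends on $\gamma$ only through an upper bound on $m$.

This implies $m\le1$. Otherwise $\gamma<1$, and we could take $\gamma_0=\gamma$ and $|\xi|>1$. Jensen's inequality and (17) would then contradict (16) on long intervals.

Next let $m_n'$ be the masses at $\gamma-\delta$, with $\delta>0$. By (13),
$$0\le m'_{n+1}-m_{n+1}\le m\,\big(e^{\delta+m_n'-m_n}-1\big).$$
By induction, $m_n'\le m+y$ for all $n$ whenever $y\ge0$ and $\delta\le\ln(1+y/m)-y$. Taking $y=1-m$ yields
$$\gamma-\gamma_{\rm d}\ge m-1-\ln m\ge\tfrac12(1-m)^2.\tag{18}$$

We draw three consequences.

- At $\gamma=1$ we have $\frac12\int Kf<m\le1$, so $m<1$ by (13). Then (18) gives $\gamma_{\rm d}<1$, which completes part (a).
- For $\gamma_{\rm d}<\gamma'<\gamma$, (13) gives $m(\gamma)\le e^{\gamma'-\gamma}m(\gamma')<1$. By (18), $m(\gamma)\to1$ as $\gamma\downarrow\gamma_{\rm d}$.
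- Taking $y$ small shows that $m$ is left-continuous for $\gamma>\gamma_{\rm d}$. So is $f$ in $L^1$, and hence $\mu$ in the weak topology.

From now on $\gamma_{\rm d}<\gamma<1$.

### B. A lower bound on the size of the alphabet

We claim that
$$\int_0^D\ln X(\theta)\,{\rm d}\theta>0\quad\Longrightarrow\quad\kappa_-(\gamma)\ge1/D.\tag{19}$$
Since $X\to\infty$, such a $D$ exists, and so $\kappa_->0$.

Choose $n$ and $\lambda$ such that the convex function $H(r)=\int_0^r\ln(\lambda X_n)$ is positive at $D$. Suppose that $S$ symbols suffice, and take $h_0=E*\rho$ and $h_1$ from Proposition 5. For $\theta\in I$ let $r(\theta)$ be the distance to the nearest knot of $h_0$ or endpoint of $I$. Then
$$\mu_n*h_0(\theta)=\int e^{-|\theta-t|}X_n(|\theta-t|)\,\rho({\rm d}t)\ge X_n(r(\theta))\,h_0(\theta).$$

The interval $I$ splits into at most $S+2$ pieces, on each of which $r$ runs from 0 to the length of the piece. By (15) and convexity,
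$$1\ge(S+2)\,H\Big(\frac{|I|}{S+2}\Big).$$
If $|I|/(S+2)\ge D$, the right side is at least $|I|H(D)/D$, which is impossible for large $k$. Hence $S+2>|I|/D$, proving (19).

### C. A scheme of matching size

For $w>0$ let $J_\gamma(w)=\int\cosh({\rm dist}(t,w\mathbb Z))\,\mu({\rm d}t)$. We claim that
$$J_\gamma(w)<1\quad\Longrightarrow\quad\kappa_+(\gamma)\le2/w.\tag{20}$$
Since $J_\gamma(w)\le m\cosh(w/2)$, this gives $\kappa_+\le1/{\rm arccosh}(1/m)$ and completes part (b).

By left continuity there is $\gamma'=\gamma-4\delta>\gamma_{\rm d}$, with $\delta>0$, such that $J_{\gamma'}(w)\le1$. In this subsection $f,\mu,f_n,A_n$ are taken at $\gamma'$. Consider the periodic profile
$$\phi(\theta)=\sinh(w/2)\sum_{j\in\mathbb Z}E(\theta-jw)=\min_{c\in w(\mathbb Z+1/2)}\cosh(\theta-c).$$
It satisfies $\mu*\phi\le\phi$. To see this, reduce $t$ modulo $w$ to $\bar t\in[-w/2,w/2]$. Then $\phi(\theta-t)\le\cosh(\theta-c-\bar t)$, and averaging over $\pm t$ gives $\mu*\phi\le J_{\gamma'}(w)\cosh(\theta-c)$ for each $c$.

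Set
$$\eta=\eta_0/\ell,\qquad L=\ell-\ln\eta,\qquad h=f+\eta\phi,\qquad\Xi=e^\delta\eta\sinh(w/2)\sum_{|jw|\le2L}\delta_{jw}.$$
The constant $\eta_0>0$ is chosen so that $|\Xi|\le\delta$ for large $k$.

*First step: if $f_W\le h$ on $[-L,L]$, then $f_{\Phi(W)}\le e^{-\delta}h$ on $\mathbb R$.*

For large $k$ we have $h\le2$, and $E*\Xi\ge\eta\phi+4\Gamma^{-1/2}$ on $[-L,L]$. Outside this interval it follows that $E*\Xi\ge\eta e^{L-|\theta|}=\Gamma E\ge g_W$. Choose $n$, depending on $k$, with $f-f_n\le\Gamma^{-1/2}$. Lemma 1(ii) and (9) then give $g_W\le Kf_n+E*\Xi$ everywhere.

Now $f*\Xi\le e^\delta\eta\,\mu*\phi\le e^\delta\eta\phi$ and $\phi*\Xi=|\Xi|\phi$. By (5) and (6),
$$f_{\Phi(W)}\le e^{\gamma'-\gamma_k}f_{n+1}*\exp\Xi\le e^{-3\delta}\big(f+e^{2\delta}\eta\phi\big)\le e^{-\delta}h.$$

*Second step: there are $(2/w+o(1))\ell$ lines, all above $e^{-\delta}h$, whose minimum is at most $h$ on $[-L,L]$.*

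Consider a cell $[jw,(j+1)w]$ that meets $[-L,L]$, with center $c$. Suppose first that $f(c)\le\delta e^{-w/2}\eta$, and let $T_c$ be a tangent line to $f$ at $c$. We take the single line $e^{-\delta}(T_c+\eta\cosh(\theta-c))$. On the cell it is at most $e^{-\delta}(1+\delta)\eta\phi\le h$.

Otherwise we take tangent lines to $e^{-\delta}h$ at $\lceil w/\delta\rceil$ points, placed so that each point of the cell is within $\delta/2$ of one of them. Their minimum is at most $h$ on the cell, because $\ln h$ and the logarithms of lines are 1-Lipschitz. Since $\sum_cf(c)<\infty$, there are only $o(1/\eta)=o(\ell)$ cells of this second kind. All choices can be made symmetric under $\theta\to-\theta$.

*Conclusion.* The minimum of these lines and of $NE$ is the profile of a symmetric channel $W$ with $(2/w+o(1))\ell$ symbols. The two steps give
$$f_{\Phi(W)}\le\min(e^{-\delta}h,NE)\le f_W.$$
By Blackwell's theorem $W$ is a degradation of $\Phi(W)$, so $W,W,W,\dots$ is a chain. This proves (20). The scheme uses the same rule at all internal vertices, and its error probability is $f_W(0)/2N\le1/N$ at every depth.

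### D. The neighborhood of $\gamma_{\rm r}$

Let $\varepsilon=1-\gamma$ be small; the constants $c_i,C_i$ below are absolute. To use (19) and (20) we locate the point where $X$ crosses 1.

For $0<\tau\le\frac12$, the function $p_\tau(\theta)=\tau(2-\tau)e^{-\theta}\cosh((1-\tau)\theta)$ is a probability density on $[0,\infty)$. It lies between $\frac34\tau e^{-\tau\theta}$ and $2\tau e^{-\tau\theta}$. For $h=E*\rho$ with $\rho$ even, set
$$M(h):=\int_0^\infty e^\theta h(\theta)\,p_\tau(\theta)\,{\rm d}\theta=\int e^{(1-\tau)t}\rho({\rm d}t).$$
One step of (12) applied to $\rho$ turns $M(h)$ into $\exp(-\gamma+M(Kh))$. For even profiles with $e^{-1}E\le h\le1$ we have
$$c_0\tau\le M(h)-M(Kh)\le2\tau.\tag{21}$$
The upper bound follows from (9). The lower bound follows from (9) and from $Kh\le\sqrt{2\theta}$, which gives $h-Kh\ge\frac15$ on $[0,\frac1{100}]$.

*A bound from above on $X$.* Take $\tau=2\varepsilon/c_0$. Then $M(f_{n+1})\le\exp(M(f_n)-1-\varepsilon)$ for $n\ge1$, and induction gives $M(f_n)\le1-\sqrt\varepsilon$. Letting $n\to\infty$, and using $E(\theta-t)\le e^{-(1-\tau)(\theta-t)}$ for the second bound,
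$$\int_0^\infty(1-X)_+\ge c_1\varepsilon^{-1/2},\qquad X(\theta)\le e^{\theta/3}\quad(\theta\ge0).\tag{22}$$

*A bound from below on $X$.* For $x\in[1,2]$ let $D_x>0$ be the first point where $X=x$. Apply one step of (12) to the measure whose profile is $\min(f_n,xE)$. The resulting profile is at most $f$ by (5), and at most $e^{x-\gamma}E$. Its product with $e^\theta$ is therefore at most $\min(X,x)+(e^{x-\gamma}-x)\mathbf 1_{\theta>D_x}$.

Put $y=1-\int\min(X,x)\,p_\tau$ and $v=\varepsilon-2\tau-y\ge-2$. Using (21) and letting $n\to\infty$ gives $e^v\le1-y+2e^{-\tau D_x}(e^{x-\gamma}-x)$. Since $e^v\ge(1+v/2)^2$,
$$\varepsilon-2\tau+\tfrac14v^2\le2e^{-\tau D_x}(e^{x-\gamma}-x).$$

We use this inequality twice. With $x=1+\sqrt\varepsilon$ and $\tau=\varepsilon/4$ we have $e^{x-\gamma}-x\le2\varepsilon$, so $D_x\le9/\varepsilon$. With $x=1$ and $\tau=1/D$, where $2\le D\le9/\varepsilon$, it gives $y=O(\sqrt\tau)$. Hence
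$$X(9/\varepsilon)\ge1+\sqrt\varepsilon,\qquad\int_0^D(1-X)_+\le C_1\sqrt D\quad(2\le D\le9/\varepsilon).\tag{23}$$

*Proof of part (c).* Since $X\ge e^{-1}$ on $[0,\infty)$, we have $\ln X\ge-2(1-X)_+$. For $D\ge9/\varepsilon$, (23) gives
$$\int_0^D\ln X\ge-6C_1\varepsilon^{-1/2}+(D-9/\varepsilon)\ln(1+\sqrt\varepsilon).$$
This is positive for $D=C_2/\varepsilon$ with $C_2$ large. By (19), $\kappa_-\ge\varepsilon/C_2$.

Now take $D=c_2/\varepsilon$, with $c_2\le9$ and $C_1\sqrt{c_2}\le c_1/2$. By (22) and (23), $\int_D^{9/\varepsilon}(1-X)_+\ge\frac12c_1\varepsilon^{-1/2}$. As $X$ is nondecreasing, $X(D)\le1-c_1\sqrt\varepsilon/18$. With $w=2D$ we have $J_\gamma(w)=\mu*\phi(D)$, so
$$J_\gamma(2D)\le\sum_{j\ge0}e^{-2jD}X((2j+1)D)\le X(D)+\sum_{j\ge1}e^{-jD}<1.$$
By (20), $\kappa_+\le\varepsilon/c_2$. ∎

### E. The neighborhood of $\gamma_{\rm d}$

Here the optimal spacing $w$ of the symbols becomes small. Rounding then costs a fraction $w^2/24$, the analogue of the classical law of fine quantization [13], and this cost must be paid out of the margin $1-m$. Fix $\gamma_0\in(\gamma_{\rm d},1)$. The positive constants $c,C$ below are uniform in $\gamma\in(\gamma_{\rm d},\gamma_0]$.

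*Smoothness of $\mu$.* Since $x_n\to\infty$ at $\gamma_0$, we can choose $\xi$ in (17) supported in some $[-R,R]$, with $\int\cosh(s)\,\xi({\rm d}s)\ge2$. For $\theta\ge R'$ this has two consequences. First, $X(\theta)\ge2X(\theta-R)$, so $X(\theta)\ge ce^{c\theta}$. Second, $\xi*E\ge2E$ outside $[-R,R]$, so the part of $\mu$ outside $[\theta-R,\theta+R]$ contributes at most half of $f(\theta)$. Therefore
$$\mu([\theta-R,\theta+R])\ge\tfrac12f(\theta)\ge c\,e^{(c-1)\theta}.\tag{24}$$

Passing to the limit in (12) gives the Fourier transform
$$\hat\mu(z)=m\exp\Big(-2\int\mu({\rm d}t)\,e^{a(t)-t}\big(1-\cos(za(t))\big)\Big).$$
Split the integral into $t\le0$ and $t>0$. This writes $\mu=m\,\nu_1*\nu_2$, with $\nu_1,\nu_2$ even probability measures. The law $\nu_1$ has jumps bounded by 1 and variance at most $C$.

For large $|z|$ take $\theta=R+\frac12\ln|z|$. When $|t+\theta|\le R$ we have $|z|a(t)\in[e^{-4R}/4,\frac12]$ and $e^{a(t)-t}\ge e^{\theta-R}$. Then (24) gives $\hat\nu_1(z)\le Ce^{-c|z|^c}$. The bounds on the jumps and the variance imply $|\hat\nu_1(z+iy)|\le C\hat\nu_1(z)$ for $|y|\le2$. Shifting the contour in the inversion formula shows that $\nu_1$ has a density $\chi$ with
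$$|\chi^{(j)}(s)|\le Ce^{-2|s|},\qquad0\le j\le3.\tag{25}$$

*Upper bound in (d).* Expand $\cosh({\rm dist}(t,w\mathbb Z))$ in a Fourier series. Its mean is $1+w^2/24+O(w^4)$, and the decay of $\hat\mu$ controls the other modes. So $J_\gamma(w)=m(1+w^2/24)+O(w^4)$ as $w\to0$, uniformly in $\gamma$. For any fixed $\delta\in(0,1)$, this is smaller than 1 when $w^2=24(1-\delta)(1-m)$ and $m$ is close to 1. By (20), $\kappa_+\le(1+o(1))[6(1-m)]^{-1/2}$.

*Lower bound in (d).* Fix a small $\delta>0$ and let $\zeta=(1+\delta)\ln(1/m)$. Let $\nu_2'$ be $\nu_2$ conditioned on a symmetric interval so large that $\xi=e^{-\zeta}\nu_1*\nu_2'$ satisfies $\xi\le\lambda'\mu$ for some $\lambda'<1$.

The function $e^{|\theta|}E*\xi$ is bounded, by (25). On the other hand $X$ is unbounded, and the nondecreasing functions $X_n$ converge to it locally uniformly. Hence $E*\xi\le\lambda f_n$ for some $\lambda<1$ and some $n$. If $S$ symbols suffice, Proposition 5 gives
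$$h_1\ge\xi*h_0=e^{-\zeta}q\ \text{ on }I,\qquad\text{where}\quad q=\chi*P,\quad P=\nu_2'*h_0.$$

Define two quantities that are nonnegative on $I$:
$$U=\ln h_1-\ln q+\zeta,\qquad V=\ln q-\chi*\ln P.$$
Since $\ln P\ge\nu_2'*\ln h_0$, (15) and (16) give
$$\int_I(U+V)\le\zeta|I|+O(1),\tag{26}$$
where $O(1)$ may depend on $\gamma$ and $\delta$ but not on $k$.

There is $\delta'\in(0,\delta)$, independent of $\gamma$ and $k$, such that
$$V(\theta)\le\delta'\quad\Longrightarrow\quad q''\le\delta q\ \text{ on }[\theta-\delta',\theta+\delta'].\tag{27}$$
Suppose not, and normalize the counterexamples by $\theta=0$ and $P(0)=1$. By (25) and the Lipschitz property of $\ln P$, a subsequence of the pairs $(\chi,P)$ converges, with $\chi$ converging in $C^2$. Dominated convergence gives a limit with $V(0)=0$ and $q''(0)\ge\delta q(0)>0$. Equality in Jensen's inequality makes $P$ constant on the support of $\chi$, which contains that of $\chi''$. Then $q''(0)=\int\chi''P=0$, a contradiction.

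Cut $I$ into blocks of length $\delta'$, and keep those containing a point where $V\le\delta'$. By (26), their total length is at least $(1-\delta)|I|$ once $\zeta<\delta\delta'/2$ and $k$ is large. Cut them further at the knots of $h_1$. This produces $r\le S/2+|I|/\delta'+1$ pieces.

On a piece of length $w$ we have $h_1''=h_1$. By (27), the nonnegative function $F=h_1-e^{-\zeta}q$ satisfies
$$F''\ge(1-\delta)h_1\ge(1-\delta)^2\max h_1,$$
the maximum being taken on the piece. A nonnegative function with $F''\ge b$ has integral at least $bw^3/24$, by Taylor expansion at the midpoint. Since $U\ge F/h_1$, the piece contributes at least $(1-\delta)^2w^3/24$ to $\int U$. Summing, by convexity of $w^3$,
$$\zeta|I|+O(1)\ge(1-\delta)^5\,\frac{|I|^3}{24\,r^2}.$$

Letting $k\to\infty$ gives $\frac12\kappa_-+1/\delta'\ge(1-\delta)^{5/2}(24\zeta)^{-1/2}$. Now let $\gamma\downarrow\gamma_{\rm d}$, so that $\zeta\sim(1+\delta)(1-m)\to0$, and then let $\delta\to0$. We obtain $\kappa_-\ge(1-o(1))[6(1-m)]^{-1/2}$, which completes the proof of part (d). ∎

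## V. Conclusions and perspectives

For hypergraph bicoloring at large $k$, three symbols reach the rigidity threshold, and no alphabet of size $o(\ln\ln k)$ improves its constant term. A size of order $\ln\ln k$ is necessary and sufficient at every point of the intermediate interval.

The mass $m$, which enters [1] through a numerical method, also acquires an operational meaning. Near $\gamma_{\rm d}$ the margin $1-m$ is the amount of rounding error that reconstruction can tolerate. Combining part (d) with (18) gives the explicit divergence $\kappa_-\ge(1-o(1))\,[72(\gamma-\gamma_{\rm d})]^{-1/4}$.

Some questions remain open. We have not shown that $\kappa_-=\kappa_+$ at fixed $\gamma$, nor found the constant in part (c). We do not know whether asymmetric schemes can save anything; the Appendix shows that they save at most one bit. Our results also do not cover graph coloring or $k$-SAT. The same limiting constant appears there [1,7], but the messages of the coloring problem are not one-dimensional, and $k$-SAT has no spin-flip symmetry.

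## Appendix: Asymmetric schemes

Let $W_0,\dots,W_n$ be any chain with at most $S$ symbols. The even profile $\min(f_{W_j}(\theta),f_{W_j}(-\theta))$ is the minimum of $NE$ and of at most $2S-2$ lines. By Sec. II B, it belongs to a symmetric channel $\overline W_j$ with at most $2S-1$ symbols.

By Blackwell's theorem $W_j$ is a degradation of $\overline W_j$. Hence $f_{W_{j+1}}\ge f_{\Phi(W_j)}\ge f_{\Phi(\overline W_j)}$. The last function is even, so $f_{\overline W_{j+1}}\ge f_{\Phi(\overline W_j)}$. The channels $\overline W_j$ thus form a symmetric chain. It has the same advantage as the original one, because the profiles agree at 0. This proves the last statement of the Theorem.
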